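# On Bayesian PCA: A Short Derivation of the Analytic Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima, Sugiyama and Babacan showed that partially Bayesian PCA (PB-PCA) keeps exactly those singular components that exceed an explicit threshold. We give a short, self-contained proof in their setting: fully observed data, a given noise variance, and Gaussian priors with arbitrary column variances. One elementary trace inequality bounds the free energy from below by a sum of functions of one variable, and the bound is attained. No matrix stationarity equation is solved, and repeated singular values or prior variances need no separate argument. We then show that the same method solves variational Bayesian PCA (VB-PCA), once the posterior mean is normalized by the posterior second moment. This proves their two remaining theorems, on simple-VB-PCA and its empirical Bayesian variant. It also recovers the known fact that column-wise independence does not raise the minimum free energy.

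## 1. Introduction

Probabilistic PCA explains a data matrix as the product of a loading matrix and a latent matrix, observed in Gaussian noise (Tipping & Bishop, 1999). Its posterior is usually approximated. *Partially Bayesian* PCA (PB-PCA) integrates out one factor and point-estimates the other. *Variational Bayesian* PCA (VB-PCA) treats the two factors as independent (Bishop, 1999), and *simple-VB-PCA* treats all their columns as independent.

Each approximation leads to a non-convex problem. Nevertheless, Nakajima et al. (2011a), called NSB below, expressed the PB and simple-VB solutions as thresholding rules. We take their Theorem 2, the PB threshold, as their main theorem. Their Theorem 1 is its one-sided version, and they obtain Theorems 3 and 4 from Nakajima et al. (2010).

The PB solution was analyzed further by Nakajima & Sugiyama (2014). The VB solution was developed by Nakajima & Sugiyama (2011) and Nakajima et al. (2011b; 2013), and simplified by Nakajima et al. (2015). These derivations, collected in Nakajima et al. (2019), first determine the structure of a minimizer and then compare stationary points.

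We instead bound the free energy of *every* trial distribution and exhibit one that meets the bound.

- For PB-PCA, two uses of one trace inequality reduce the problem to the sign of an increasing quadratic.
- For VB-PCA and simple-VB-PCA, a change of variables gives a similar reduction, to the zero of an increasing function.
- For empirical VB, the prior variances enter the bound through a single nonnegative term that can be set to zero.

Section 2 fixes the model and conventions. Section 3 proves the main theorem, and Section 4 treats the variational methods. Section 5 compares the argument with earlier work. Theorems carry the same numbers as in NSB.

## 2. Formulation

### 2.1. Probabilistic PCA

Let $Y\in\mathbb R^{L\times M}$, $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$, with $H\le\min(L,M)$. The model is

$$p(Y|A,B)\propto e^{-\|Y-BA^\top\|_{\rm Fro}^2/(2\sigma^2)},\quad \phi_A(A)\propto e^{-\|A\|_{\rm Fro}^2/2},\quad \phi_B(B)\propto e^{-\operatorname{tr}(BC^{-1}B^\top)/2}.$$

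Here $\sigma>0$ is given, and $C=\operatorname{diag}(c_1^2,\dots,c_H^2)$ with $c_1\ge\dots\ge c_H>0$. The columns of $A$ and $B$ are $\boldsymbol a_h$ and $\boldsymbol b_h$. We write a singular value decomposition (SVD) of $Y$ as

$$Y=\sum_{h=1}^{\min(L,M)}\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad \gamma_1\ge\gamma_2\ge\dots\ge0 .$$

Eigenvalues $\lambda_h(\cdot)$ are also listed in non-increasing order.

### 2.2. Approximate Bayesian Inference

Each method minimizes the free energy

$$F(r)=\left\langle\log\frac{r(A,B)}{p(Y|A,B)\phi_A(A)\phi_B(B)}\right\rangle_r$$

over a class of densities $r$, and returns $\operatorname{span}(\langle B\rangle_r)$. (The leading minus sign in NSB's Eq. (5) is a misprint.) Densities without finite second moments have $F=\infty$ and can be ignored. The classes are as follows.

- **VB-PCA:** $r=r_A(A)\,r_B(B)$.
- **Simple-VB-PCA:** all columns of $A$ and $B$ are independent under $r$.
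- **PB-A-PCA:** $r=r_Ar_B$, where $r_B$ is a pseudo-delta function.
- **PB-B-PCA:** $r=r_Ar_B$, where $r_A$ is a pseudo-delta function.
- **PB-PCA:** whichever of the last two has the smaller minimum.

A pseudo-delta function is a Gaussian with a free center and a very small variance $\varepsilon^2$ per entry. As in NSB's definition of the PB free energies (their Eqs. (17), (22) and (24)), its width is neglected everywhere except in its entropy.

We say that a method *has thresholds* $\underline\gamma_h$ if the subspaces returned by its global minimizers are exactly

$$\mathcal S=\operatorname{span}\{\boldsymbol\omega_{b_h}:\ h\le H,\ \gamma_h>\underline\gamma_h\},\tag{1}$$

as the SVD ranges over all SVDs of $Y$. This is a single subspace unless a retained singular value equals a discarded one.

Dividing $Y$, $B$ and all $c_h$ by $\sigma$ shifts $F$ by a constant. **We therefore set $\sigma=1$ in all lemmas and proofs**, and restore it in the theorems.

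### 2.3. Empirical Bayesian Procedure

The empirical variants, EVB-PCA and simple-EVB-PCA, also minimize over $C$. We include the limit $c_h=0$, in which $\boldsymbol b_h=\boldsymbol 0$ and component $h$ is removed from the model.

## 3. Solution of PB-PCA

### 3.1. Two Elementary Lemmas

We first integrate out $A$. Let $F_0=LM\log2\pi+\|Y\|_{\rm Fro}^2$, and let KL denote the Kullback–Leibler divergence.

**Lemma 1** *Fix $r_B$, and put $\bar B=\langle B\rangle$ and $Q=\langle B^\top B\rangle$. Then*

$$\min_{r_A}2F=F_0+M\log\det(I+Q)-\operatorname{tr}\!\big(YY^\top\bar B(I+Q)^{-1}\bar B^\top\big)+2\,{\rm KL}(r_B\|\phi_B).\tag{2}$$

*The minimizer $\hat r_A$ is Gaussian, with mean $Y^\top\bar B(I+Q)^{-1}$ and independent rows of covariance $(I+Q)^{-1}$.*

*Proof.* Let $E(A)=\operatorname{tr}(AQA^\top)-2\operatorname{tr}(A\bar B^\top Y)$. Expanding the squared error gives

$$2F=F_0+\langle E(A)\rangle_{r_A}+2\,{\rm KL}(r_A\|\phi_A)+2\,{\rm KL}(r_B\|\phi_B).$$

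Let $D$ be the sum of the two middle terms of (2). The stated Gaussian satisfies $2\log(\hat r_A/\phi_A)=D-E(A)$. Hence the two middle terms above add up to $D+2\,{\rm KL}(r_A\|\hat r_A)$. ∎

A subspace of dimension $J$ is *leading* for a symmetric matrix $S$ if it is spanned by orthonormal eigenvectors for $\lambda_1(S),\dots,\lambda_J(S)$. The next lemma and its proof are classical (Fan, 1949; Theobald, 1975).

**Lemma 2** *Let $S$ be symmetric and $N$ positive semidefinite, of the same size. Then*

$$\operatorname{tr}(SN)\le\sum_i\lambda_i(S)\lambda_i(N).$$

*If equality holds, $\operatorname{span}(N)$ is leading for $S$.*

*Proof.* Let $s_i=\lambda_i(S)$, with orthonormal eigenvectors $\boldsymbol u_i$. Suppose first that $N$ is an orthogonal projection of rank $j\ge1$. The numbers $p_i=\boldsymbol u_i^\top N\boldsymbol u_i$ lie in $[0,1]$ and sum to $j$, so

$$\sum_{i\le j}s_i-\operatorname{tr}(SN)=\sum_{i\le j}(s_i-s_j)(1-p_i)+\sum_{i>j}(s_j-s_i)p_i\ \ge 0.$$

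At equality, $\operatorname{span}(N)$ contains each $\boldsymbol u_i$ with $s_i>s_j$ and is orthogonal to each $\boldsymbol u_i$ with $s_i<s_j$. It is therefore leading.

A general $N$ of rank $J$, with eigenvalues $\nu_j$ and $\nu_{J+1}=0$, can be written as

$$N=\sum_{j\le J}(\nu_j-\nu_{j+1})\Pi_j,\tag{3}$$

where $\Pi_j$ projects onto its first $j$ eigenvectors. Add the inequalities for the $\Pi_j$ with these weights. The last weight is positive, so equality for $N$ forces equality for $\Pi_J$, whose span is that of $N$. ∎

### 3.2. Analytic-Form Solution for PB-PCA

**Theorem 1** *PB-A-PCA has thresholds $\underline\gamma_h=\sigma\sqrt{M+\sigma^2/c_h^2}$.*

*Proof.* Let $B$ be the center of the pseudo-delta function, so that $Q=B^\top B$. Put $N=B(I+Q)^{-1}B^\top$. Up to a constant independent of $B$ and $\varepsilon$, Eq. (2) equals $f(B)+LH\log\varepsilon^{-2}$, where

$$f(B)=M\log\det(I+Q)-\operatorname{tr}(YY^\top N)+\operatorname{tr}(C^{-1}Q).$$

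Let $q_h=\lambda_h(Q)$. By the SVD of $B$, the matrix $N$ has the same span as $B$, and its eigenvalues are $q_h/(1+q_h)$, padded with zeros. Applying Lemma 2 to $(YY^\top,N)$ and to $(-C^{-1},Q)$ gives

$$f(B)\ge\sum_{h=1}^Hf_h(q_h),\qquad f_h(q)=M\log(1+q)-\frac{\gamma_h^2q}{1+q}+\frac q{c_h^2}.\tag{4}$$

The function

$$(1+q)^2f_h'(q)=M(1+q)+(1+q)^2/c_h^2-\gamma_h^2$$

increases strictly to infinity on $q\ge0$. So $f_h$ has a unique minimizer $\hat q_h\ge0$, which is positive exactly when $\gamma_h^2>M+1/c_h^2$.

For any SVD of $Y$, the columns $\boldsymbol b_h=\sqrt{\hat q_h}\,\boldsymbol\omega_{b_h}$ give $f(B)=\sum_hf_h(\hat q_h)$. They are therefore optimal, and they span (1). Consequently, every minimizer has $q_h=\hat q_h$ and equality in (4). By Lemma 2, its span is leading for $YY^\top$, with dimension $\#\{h:\hat q_h>0\}$, so it has the form (1). ∎

The main theorem follows by symmetry.

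**Theorem 2** *For all sufficiently small $\varepsilon$, PB-PCA selects PB-A if $M>L$ and PB-B if $M<L$. For all $L$ and $M$, it then has thresholds*

$$\underline\gamma_h=\sigma\sqrt{\max(L,M)+\sigma^2/c_h^2}.$$

*Proof.* The substitution $(Y',A',B')=(Y^\top,BC^{-1/2},AC^{1/2})$ gives the same model with $L$ and $M$ exchanged. It turns the PB-B objective into the PB-A objective, up to a constant independent of $\varepsilon$. By Theorem 1, the optimal $B'$ spans the vectors $\boldsymbol\omega_{a_h}$ with $\gamma_h^2>L+1/c_h^2$. By Lemma 1,

$$\langle B\rangle=YB'(I+B'^\top B')^{-1}C^{1/2},$$

which spans the corresponding $\boldsymbol\omega_{b_h}$. Thus PB-B has thresholds $\sqrt{L+1/c_h^2}$.

Up to finite constants independent of $\varepsilon$, the minimum of $2F$ is $LH\log\varepsilon^{-2}$ for PB-A and $MH\log\varepsilon^{-2}$ for PB-B. This decides the selection when $L\ne M$. When $L=M$, the two sets of thresholds coincide. ∎

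## 4. Solution of Simple-VB-PCA

We work in the larger VB class, and find that its minimum is attained within the simple-VB class.

### 4.1. A Separable Lower Bound

Now $Q$ and $\bar B^\top\bar B$ need not commute. We handle this with a three-factor form of Lemma 2. The inequality also follows from the product inequalities of Horn (1950).

**Lemma 3** *Let $V\in\mathbb R^{L\times H}$, and let $K\in\mathbb R^{H\times H}$ be positive definite. Then*

$$\operatorname{tr}(YY^\top VKV^\top)\le\sum_{h=1}^H\gamma_h^2\,\lambda_h(V^\top V)\,\lambda_h(K).$$

*If equality holds, $\operatorname{span}(V)$ is leading for $YY^\top$.*

*Proof.* Expand $K$ as in (3). The matrix $V\Pi_jV^\top$ has rank at most $j$ and satisfies $V\Pi_jV^\top\preceq VV^\top$. By the min-max principle, its $h$-th eigenvalue is at most $\lambda_h(V^\top V)$. Lemma 2 then gives

$$\operatorname{tr}(YY^\top V\Pi_jV^\top)\le\sum_{h\le j}\gamma_h^2\lambda_h(V^\top V).$$

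Add these inequalities with the weights in (3). Since $\Pi_H=I$ has positive weight, equality forces equality in Lemma 2 for $N=VV^\top$. ∎

Let $\rho(z)=z-1-\log z\ge0$. For $q>0$ and $0\le v<1$, define

$$e_h(q,v)=M\log(1+q)-L\log(1-v)-\frac{\gamma_h^2vq}{1+q},\qquad g_h(q,v)=e_h(q,v)+L\rho\Big(\frac q{Lc_h^2}\Big).$$

**Lemma 4**

*(a) For every $r=r_Ar_B$, there are non-increasing sequences $q_h>0$ and $v_h\in[0,1)$ such that*

$$2F(r)\ge F_0+\sum_{h=1}^Hg_h(q_h,v_h).\tag{5}$$

*At equality, $\operatorname{span}(\bar B)$ is leading for $YY^\top$, with dimension $\#\{h:v_h>0\}$.*

*(b) Take any SVD of $Y$ and any $q_h>0$, $v_h\in[0,1)$ and $c_h>0$, not necessarily ordered. Then some column-wise independent $r$ attains equality in (5), with*

$$\langle\boldsymbol b_h\rangle=\sqrt{q_hv_h}\,\boldsymbol\omega_{b_h},\qquad \|\langle\boldsymbol a_h\rangle\|\,\|\langle\boldsymbol b_h\rangle\|=\frac{\gamma_hv_hq_h}{1+q_h}.\tag{6}$$

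*Proof.* (a) The matrix $T=Q-\bar B^\top\bar B$ is positive definite, because $r_B$ has a density. Let $\tilde r_B$ be the Gaussian with mean $\bar B$ and independent rows of covariance $T/L$. Since ${\rm KL}(r_B\|\tilde r_B)\ge0$,

$$2\,{\rm KL}(r_B\|\phi_B)\ge2\Big\langle\log\frac{\tilde r_B}{\phi_B}\Big\rangle_{r_B}=\operatorname{tr}(C^{-1}Q)-L\log\det(C^{-1}T/L)-LH.\tag{7}$$

Now normalize the mean by the second moment:

$$V=\bar BQ^{-1/2},\qquad q_h=\lambda_h(Q),\qquad v_h=\lambda_h(V^\top V).$$

Then $T=Q^{1/2}(I-V^\top V)Q^{1/2}$, so $v_h<1$. With $K=Q(I+Q)^{-1}$, we have

$$\det T=\prod_hq_h(1-v_h),\qquad \bar B(I+Q)^{-1}\bar B^\top=VKV^\top.$$

Insert these identities and (7) into (2). Bounding the data term by Lemma 3, and $\operatorname{tr}(C^{-1}Q)$ by Lemma 2, gives (5). The equality statement follows from Lemma 3, since $\operatorname{span}(V)=\operatorname{span}(\bar B)$.

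(b) Let the $\boldsymbol b_h$ be independent Gaussians with the means in (6) and covariances $q_h(1-v_h)I/L$, and take $r_A=\hat r_A$. Then $Q=\operatorname{diag}(q_h)$, so the columns of $A$ are independent, and (6) follows from Lemma 1. Also $r_B=\tilde r_B$, so (7) is an equality. Substituting into (2) gives equality in (5). ∎

### 4.2. Analytic-Form Solution for Simple-VB-PCA

**Theorem 3** *VB-PCA and simple-VB-PCA have the same minimum free energy, and both have thresholds*

$$\underline\gamma_h=\sigma\sqrt{\kappa_h+\sqrt{\kappa_h^2-LM}},\qquad\kappa_h=\frac{L+M}2+\frac{\sigma^2}{2c_h^2}.$$

*Proof.* We minimize $g_h$, dropping the index $h$. For fixed $q$, the function $g$ is strictly convex in $v$, with minimizer

$$v(q)=\max\Big\{0,\ 1-\frac{L(1+q)}{\gamma^2q}\Big\}\qquad(v(q)=0\text{ if }\gamma=0).$$

This function is continuous and has at most one kink. Away from the kink, either $v'(q)=0$ or $\partial_vg=0$. So $g(q,v(q))$ has the continuous derivative $\partial_qg(q,v(q))$, which gives

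$$(1+q)\frac d{dq}g(q,v(q))=M-L+\frac{1+q}{c^2}-\max\Big\{\frac Lq,\ \frac{\gamma^2}{1+q}\Big\}.\tag{8}$$

The right side increases strictly from $-\infty$ to $\infty$. Its zero $\hat q$ therefore gives the unique minimizer $(\hat q,v(\hat q))$ of $g$.

Let $q_0$ be the unique positive solution of

$$M-L+(1+q_0)/c^2=L/q_0 .$$

The maximum in (8) equals $L/q$ exactly when $v(q)=0$. Hence each of the conditions $v(\hat q)=0$ and $v(q_0)=0$ implies $\hat q=q_0$, and the two are equivalent. It follows that

$$v(\hat q)>0\iff\gamma^2>\eta,\qquad\eta=L(1+q_0)/q_0.$$

We have $\eta-L=L/q_0>0$ and $\eta-M=(1+q_0)/c^2>0$. Multiplying these gives

$$(\eta-L)(\eta-M)=\eta/c^2,\qquad\text{that is,}\qquad\eta^2-2\kappa\eta+LM=0.$$

Since $\eta>\sqrt{LM}$, it is the larger root $\kappa+\sqrt{\kappa^2-LM}$.

By Lemma 4, the minimum of $2F$ over either class is $F_0+\sum_h\min g_h$, and part (b) attains it with the subspace (1). Every minimizer has equality in (5) and minimizes each $g_h$. By part (a), its subspace has the form (1). ∎

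Let $\hat\gamma_h(c_h)$ denote the product $\|\langle\boldsymbol a_h\rangle\|\,\|\langle\boldsymbol b_h\rangle\|$ in (6) at the minimizer of $g_h$. This is the simple-VB estimate of the $h$-th singular value.

### 4.3. Simple Empirical VB-PCA

For $\gamma_h>\sigma(\sqrt L+\sqrt M)$, define

$$\tau_h=\gamma_h^2-(L+M)\sigma^2,\qquad\breve c_h^2=\frac{\tau_h+\sqrt{\tau_h^2-4LM\sigma^4}}{2LM},\qquad\breve\gamma_h=\hat\gamma_h(\breve c_h),$$

$$\Delta_h=M\log\Big(1+\frac{\gamma_h\breve\gamma_h}{M\sigma^2}\Big)+L\log\Big(1+\frac{\gamma_h\breve\gamma_h}{L\sigma^2}\Big)+\frac{LM\breve c_h^2-2\gamma_h\breve\gamma_h}{\sigma^2}.$$

NSB print the expectation in $\breve\gamma_h$ outside the norms. We read it as the simple-VB estimate, which is the quantity used by Nakajima et al. (2010).

**Theorem 4** *For both EVB-PCA and simple-EVB-PCA, a global minimizer returns the span of those $\boldsymbol\omega_{b_h}$, $h\le H$, for which*

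$$\gamma_h>\sigma(\sqrt L+\sqrt M)\quad\text{and}\quad\Delta_h<0.$$

*Every global minimizer returns this span for some SVD of $Y$, except that components with $\Delta_h=0$ may also be retained.*

*Proof.* Extend $e_h$ continuously to $q=0$, so that $e_h(0,0)=0$. Given any $C$, order its entries and apply Lemma 4(a) to the components with $c_h>0$. Put $(q_h,v_h)=(0,0)$ for the others. Since $\rho\ge0$,

$$2F\ge F_0+\sum_he_h(q_h,v_h).\tag{9}$$

Conversely, if each pair has $q_h>0$ or is the origin, Lemma 4(b) attains (9) with $c_h^2=q_h/L$, omitting the removed components. It remains to minimize $e=e_h$.

The function $e$ tends to infinity as $q\to\infty$ or $v\to1$, so it has a minimizer. On the edges $q=0$ and $v=0$, it is positive except at the origin. Any other minimizer is therefore an interior stationary point. With $x=\gamma^2vq/(1+q)$, the two stationarity equations are

$$q=x/M,\qquad v=x/(L+x).$$

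Substituting these into the definition of $x$ shows that the stationary points correspond to the positive roots of

$$x^2-\tau x+LM=0,\qquad\tau=\gamma^2-L-M.$$

At such a point, $e$ equals

$$\Phi(x)=M\log(1+x/M)+L\log(1+x/L)-x.$$

We have $\Phi(0)=0$ and $\Phi'(x)=(LM-x^2)/((L+x)(M+x))$. So a root can compete with the origin only if $x>\sqrt{LM}$. Such a root exists exactly when $\gamma>\sqrt L+\sqrt M$, and it is then $\breve x=LM\breve c^2$.

At this point $q=L\breve c^2$. Since $\rho'(1)=0$, the point is also stationary for $g$ with $c=\breve c$. It thus satisfies $v=v(q)$ and makes (8) vanish, so it minimizes $g$. Eq. (6) now gives $\gamma\breve\gamma=\breve x$, and hence $\Phi(\breve x)=\Delta$.

The interior point is therefore the unique minimizer of $e$ if $\Delta<0$, and it ties with the origin if $\Delta=0$. In all other cases, the origin is the unique minimizer. Finally, equality in (9) forces equality in (5), so Lemma 4(a) identifies the subspace. ∎

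## 5. Discussion

### 5.1. Comparison with Earlier Derivations

NSB state Theorems 1 and 2 without printing the minimization. The relevant comparison is therefore with the works cited in Section 1. Table 1 outlines their main steps as we recall them. It compares structure and is not a line count.

*Table 1. Steps in the earlier derivations and what replaces them.*

| Task | Earlier route | Present route |
|---|---|---|
| Decouple the components | Show by perturbation that optimal covariances can be taken diagonal, treating equal prior variances separately | The bounds (4) and (5) hold for every trial distribution |
| Identify the subspace | Match the optimal means to singular vectors | Equality case of Lemma 2 |
| Find the PB threshold | Find and compare null and positive stationary points | Sign of $f_h'(0)$ |
| Find the VB threshold | Solve stationarity equations in four unknowns per component | The monotone function (8) |

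Beyond the lemmas proved here, the argument uses only the spectral theorem, the SVD, the nonnegativity of KL and elementary calculus. Section 4 also uses the min-max principle.

### 5.2. Sources of the Ideas

All four threshold formulas are known. The agreement of VB with simple-VB is due to Nakajima et al. (2011b; 2013). The comparison of the two PB free energies in Theorem 2 follows NSB and Nakajima & Sugiyama (2014). The quadratic for $x$ and the function $\Phi$ appear, in rescaled form, in Nakajima et al. (2015).

Optimizing a Gaussian likelihood through a trace inequality goes back at least to Theobald (1975). Section 3 adapts that method, observing that the same inequality handles unequal prior variances. Wang & Ziyin (2022) likewise eliminate one factor and use the SVD of the other, for linear variational autoencoders with a point-estimated decoder.

We know of no earlier use of the normalization $V=\bar BQ^{-1/2}$ or of the monotone equation (8) for this problem. The normalization splits the entropy term into one function of the spectrum of $Q$ and another of the spectrum of $V^\top V$. This is why no diagonalization theorem is needed.

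## 6. Conclusion

For fully observed data and a given noise variance, the PB-PCA threshold follows from one Gaussian integral, one trace inequality and one derivative. With a single change of variables, the same method gives the simple-VB and simple-EVB solutions and shows that they are optimal in the full VB class. The method relies on the rotational invariance of the likelihood, so it does not cover missing entries.
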